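\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}[0,\infty)}
\newcommand{\YH}{\mathcal{Y}_H}
\newcommand{\Mto}{\overset{M_1}{\Longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{Short memory filters of mixing innovations can change the limit in a functional limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the partial sums of strictly stationary, strongly mixing, integrable innovations, divided by $b_n$,
converge to an $\alpha$-stable L\'evy process $X$, $1<\alpha\le2$. Apply an absolutely summable filter with sum
one, and divide the new partial sums by $d_n$, where $d_n$ is regularly varying with index $H\in[1/\alpha,1)$
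and $b_n/d_n\to c<\infty$. We show that the possible c\`adl\`ag limits are exactly the processes $cX+Y$, where
$Y$ is independent of $X$, infinitely divisible, $H$-self-similar, and has stationary increments. A single
nonnegative filter produces all of them from suitable innovations. Hence the maximal moment condition in the
known functional limit theorems for linear processes can be neither omitted nor weakened to moments of order
less than one.
\end{abstract}
\begin{keyword}
linear process\sep functional limit theorem\sep self-similar process\sep infinite divisibility\sep strong mixing

\MSC 60F17\sep 60G18\sep 60G10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\{\xi_j\colon j\in\mathbb{Z}\}$ be a strictly stationary sequence of integrable random variables and let
\begin{equation}\label{e:lin}
Z_j=\sum_{k\in\mathbb{Z}}a_k\xi_{j-k},\quad\text{where}\quad\sum_{k\in\mathbb{Z}}|a_k|<\infty .
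\end{equation}
Such a filter has short memory, and its only expected effect on long partial sums is to multiply them by
$A=\sum_ka_k$. We ask what else it can do. We write $\Longrightarrow$ for weak convergence in the Skorohod space
$\D$; see \cite{whitt02} for the topologies $J_1$ and $M_1$. Suppose that, in one of them,
\begin{equation}\label{e:in}
\frac1{b_n}\sum_{j=1}^{[nt]}\xi_j\Longrightarrow X(t).
\end{equation}
Assume for the moment that $\xi_1$ has mean zero and is in the domain of attraction of an $\alpha$-stable law,
$1<\alpha\le 2$, with norming constants $b_n$. Theorem~1 of \cite{tyran10} then gives
$b_n^{-1}\sum_{j\le[nt]}Z_j\Mto AX(t)$, provided that the $a_k$ are nonnegative or $X$ is continuous, and that
\begin{equation}\label{e:max}
\sup_{n}\E\Bigl(\max_{1\le l\le n}\Bigl|\frac1{b_n}\sum_{j=1}^l\xi_j\Bigr|^s\Bigr)<\infty
\end{equation}
for some $s\ge1$. (The condition is stated there for variables truncated at $b_n$. For $s\le1$ the two forms are
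equivalent, because $n\E(|\xi_1|I(|\xi_1|>b_n))=O(b_n)$.) The part of that theorem concerning $\alpha<1$ needs no
maximal condition. For Brownian limits, the corresponding result with $s=1$ is Theorem~5 of
\cite{peligradutev06}.

For independent innovations, \cite{avramtaqqu92}, \cite{louhichirio11}, \cite{basrak14} and \cite{balan16} study
which coefficients and topologies are admissible. \cite{krizmanic20} allows strongly mixing innovations and
random coefficients, and keeps a maximal moment condition for infinite filters when $\alpha\ge1$. For summable
filters the limit in all these papers is $AX$. The closest negative result that we know is Proposition~3 of
\cite{peligradutev06}, which shows that a first moment bound is needed if all summable combinations of an i.i.d.\
array are to be negligible. The variables there are not partial sums of one stationary sequence, and no other
limit is obtained.

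We show that without~\eqref{e:max} the innovations and the linear process can both satisfy functional limit
theorems, along the full sequence $n\to\infty$, with different limits and even different normalizations. Under
strong mixing we identify the limits that occur.

The following objects are fixed throughout. Let $1<\alpha\le2$, and let $\{\varepsilon_j\}$ be i.i.d.\ with mean
zero and satisfy~\eqref{e:in} in the $J_1$ topology, where $X$ is a nondegenerate $\alpha$-stable L\'evy process.
If $\alpha=2$, then $X$ is a Brownian motion and the variance of $\varepsilon_1$ may be finite or infinite. The
sequence $b_n$ is regularly varying with index $1/\alpha$. Let $d_n>0$ be regularly varying with index $H$, where
\[
1/\alpha\le H<1\quad\text{and}\quad b_n/d_n\to c\in[0,\infty).
\]
The main cases are $d_n=b_n$, for which $c=1$, and $H>1/\alpha$, for which $c=0$. Let $\YH$ be the class of
processes with paths in $\D$ that are $H$-self-similar, have stationary increments, and have infinitely divisible
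finite dimensional distributions.

\begin{theorem}\label{t:main}
There are coefficients $a_k\ge0$, depending only on $\{b_n\}$ and $\{d_n\}$, with $a_k=0$ for $k<0$, $A=1$, and
\begin{equation}\label{e:coef}
\sum_ka_k^r<\infty\quad\text{for all }r>0,\qquad
\sum_{k\ge1}k^\kappa a_k<\infty\quad\text{for all }\kappa<\frac{1-H}{\alpha},
\end{equation}
that have the following property. For every $Y\in\YH$ there is a strictly stationary $\beta$-mixing sequence
$\{\eta_j\}$, independent of $\{\varepsilon_j\}$, with mean zero and all exponential moments finite, such that
the innovations $\xi_j=\varepsilon_j+\eta_j$ satisfy~\eqref{e:in} in the $J_1$ topology, while
\begin{equation}\label{e:out}
\frac1{d_n}\sum_{j=1}^{[nt]}Z_j\Mto cX(t)+Y(t),
\end{equation}
with $X$ and $Y$ independent.
\end{theorem}

\begin{remark}\label{r:marg}
The sequence $\{\xi_j\}$ is $\beta$-mixing, hence strongly mixing. If $\E\varepsilon_1^2=\infty$, then
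$b_n/\sqrt n\to\infty$, so $\xi_1$ is in the domain of attraction of $X(1)$ with the same constants $b_n$. All
assumptions of Theorem~1 of \cite{tyran10} then hold, except for the maximal condition.
\end{remark}

The next theorem shows that the list of limits is complete and that the exponent $(1-H)/\alpha$ cannot be
increased.

\begin{theorem}\label{t:conv}
Let $\{\xi_j\}$ be strictly stationary, strongly mixing and integrable, and let~\eqref{e:in} hold in the $J_1$ or
$M_1$ topology. Let $\{Z_j\}$ be given by~\eqref{e:lin} with real coefficients. Suppose that the finite
dimensional distributions of $d_n^{-1}\sum_{j=1}^{[nt]}Z_j$ converge to those of a process $V$ with paths in $\D$.
Then $V$ has the law of $cAX+Y$, where $Y\in\YH$ is independent of $X$. If moreover
$\sum_k|k|^\kappa|a_k|<\infty$ for some $\kappa>(1-H)/\alpha$, then $Y=0$.
\end{theorem}

\begin{corollary}
Let $1/2<H<1$. There are strictly stationary $\beta$-mixing innovations with all exponential moments finite, and
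summable coefficients $a_k\ge0$, such that $n^{-1/2}\sum_{j=1}^{[nt]}\xi_j$ converges to a Brownian motion and
$n^{-H}\sum_{j=1}^{[nt]}Z_j$ converges to a fractional Brownian motion with index $H$. The second limit can
instead be made any strictly $1/H$-stable L\'evy process, in the $M_1$ topology.
\end{corollary}
\begin{proof}
These processes belong to $\YH$. Apply Theorem~\ref{t:main} with standard normal $\varepsilon_j$ and $d_n=n^H$.
\end{proof}

\begin{corollary}
Let $\sigma>0$. Innovations as in Theorem~\ref{t:conv} and an absolutely summable filter with $A=1$ such that
$b_n^{-1}\sum_{j=1}^{[nt]}Z_j\Mto\sigma X(t)$ exist if and only if $\sigma\ge1$.
\end{corollary}
\begin{proof}
If $\sigma\ge1$, take for $Y$ a copy of $(\sigma^\alpha-1)^{1/\alpha}X$ in Theorem~\ref{t:main}. Conversely,
Theorem~\ref{t:conv} gives $|\E e^{i\sigma X(1)}|\le|\E e^{iX(1)}|$, which means that $\sigma\ge1$.
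\end{proof}

The sequence $\{\eta_j\}$ consists of the increments of a Poisson shot noise made of rare and very long pulses,
each carrying a convolution root of $Y$. The window $[0,n]$ is unlikely to meet a pulse that is large on the
scale $b_n$. The filter, however, reads many distant windows, and it collects just enough roots to rebuild $Y$.
Rarely active components are a standard tool in counterexamples for mixing sequences
\citep[see, e.g.,][]{giraudovolny14}. That superposing many independent sources can change a scaling limit is
known from traffic models \citep{mikosch02}; here the filter performs the superposition.
Theorems~\ref{t:main} and~\ref{t:conv} are proved in Sections~\ref{s:main} and~\ref{s:conv}. In
Section~\ref{s:final} we show that $s\ge1$ in~\eqref{e:max} is also optimal.

\section{Proof of Theorem \ref{t:main}}\label{s:main}

Put $\|y\|_T=\sup_{0\le t\le T}|y(t)|$. Addition is $M_1$-continuous at pairs of functions without common jumps
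\citep[Corollary~12.7.1]{whitt02}. Therefore:
\begin{itemize}
\item[(A)] if finitely many independent processes converge in the $M_1$ topology to limits that are continuous in
probability, then their sum converges to the sum of the independent limits.
\end{itemize}
We begin with the convolution roots of $Y$.

\begin{lemma}\label{l:factor}
Let $U$ and $U'$ be independent processes, with $U$ continuous in probability. If $U+U'$ has the finite
dimensional distributions of a process with paths in $\D$, then $U$ has a version with paths in $\D$.
\end{lemma}
\begin{proof}
Call a function on the nonnegative rationals regular if it has a finite limit along every bounded strictly
monotone sequence. The regular functions form a linear space, which is measurable because it can be described by
upcrossings. By Fubini's theorem there is a nonrandom $f$ such that $U+f$ is a.s.\ regular. Since $U$ is
continuous in probability, $f$ is regular. Thus $U$ is a.s.\ regular, and its right limits give the required
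version.
\end{proof}

Fix $Y\in\YH$. For rational $\theta\ge0$, let $Y^\theta$ be the process whose finite dimensional characteristic
exponents are $\theta$ times those of $Y$. It is $H$-self-similar with stationary increments, hence continuous in
probability. It is also a convolution factor of a sum of finitely many independent copies of $Y$. By
Lemma~\ref{l:factor} we may take $Y^\theta\in\YH$.

\begin{lemma}\label{l:root}
For each $T>0$, $\|Y^\theta\|_T\to0$ in probability as $\theta\to0$. Consequently, $Y^\theta\Mto Y$ as
$\theta\to1$.
\end{lemma}
\begin{proof}
By \cite{montgomery93}, there is a universal constant $C_0$ such that the partial sums $S_j$ of i.i.d.\ random
vectors in a normed space satisfy
\[
\Pr(\max_{j\le q}\|S_j\|>x)\le C_0\Pr(\|S_q\|>x/C_0).
\]
This applies to $\|\cdot\|_h$ by approximation with finite sets of times. Given $\delta>0$, choose $h>0$ with
$C_0\Pr(\|Y\|_h>\delta/(2C_0))\le1/2$. For $\theta=p/q\le1$, write $Y$ as a sum of $q$ independent copies of
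$Y^{1/q}$ and form $[1/\theta]$ disjoint blocks of $p$ consecutive summands. Each block is a difference of two
partial sums, so
\[
1-\bigl(1-\Pr(\|Y^\theta\|_h>\delta)\bigr)^{[1/\theta]}\le1/2 .
\]
Hence $\Pr(\|Y^\theta\|_h>\delta)\to0$ as $\theta\to0$. The increments are stationary and $Y^\theta(jh)\to0$ in
probability for each $j$, so $\Pr(\|Y^\theta\|_T>2\delta)\to0$. Finally, $Y^\theta$ and $Y$ can be coupled so that
they differ by a copy of $Y^{|\theta-1|}$.
\end{proof}

Next we turn a path into a periodic Lipschitz pattern. For $y\in\D$ and $R\ge1$, put
$\bar y(x)=\int_0^1(y(x+r)-y(r))\,dr$, and let $g_{R,y}$ be the $R$-periodic function with
\[
g_{R,y}(x)=\Bigl(\bar y(x)-\frac xR\,\bar y(R)\Bigr)I(\|y\|_{R+1}\le R),\quad 0\le x\le R.
\]
It vanishes at the multiples of $R$, and
\begin{equation}\label{e:g}
|g_{R,y}(x)|\le4R,\qquad |g_{R,y}(x)-g_{R,y}(x')|\le4R|x-x'|.
\end{equation}
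The pattern resembles $y$ on scales between $1$ and $R$, and is negligible on all other scales.

\begin{lemma}\label{l:pattern}
Fix $\theta$. Let $y$ be a copy of $Y^\theta$, let $U$ be independent of $y$ and uniform on $[0,R)$, and put
\[
\Gamma(t)=\lambda^{-H}\bigl(g_{R,y}(U+\lambda t)-g_{R,y}(U)\bigr).
\]
Let $R\to\infty$.
\begin{itemize}
\item[(a)] If $\lambda\to\infty$ and $\lambda/R\to0$, then $\Gamma\Mto Y^\theta$.
\item[(b)] If $\lambda\to0$ or $\lambda/R\to\infty$, then $\|\Gamma\|_T\to0$ in probability for each $T$.
\end{itemize}
\end{lemma}
\begin{proof}
By self-similarity, $\|y\|_{R+1}=O_P(R^H)$. Hence the indicator equals one with probability tending to one, and
both $\bar y(R)$ and $\sup|g_{R,y}|$ are $O_P(R^H)$. This settles the case $\lambda/R\to\infty$.

In the other cases $\lambda/R\to0$. Then $\Pr(U+\lambda T\le R)\to1$, and the linear part of $g_{R,y}$ contributes
$O_P((\lambda/R)^{1-H})$ to $\|\Gamma\|_T$. What remains is $\lambda^{-H}(\bar y(U+\lambda t)-\bar y(U))$. As the
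increments of $y$ are stationary, this process has the law of $\lambda^{-H}\bar y(\lambda t)$. If $\lambda\to0$,
the latter is eventually bounded on $[0,T]$ by $2T\lambda^{1-H}\|y\|_2$. If $\lambda\to\infty$, we use that it has
the law of
\[
\int_0^1\bigl(y(t+r/\lambda)-y(r/\lambda)\bigr)\,dr .
\]
This converges to $y$ in the $M_1$ topology whenever $y\in\D$ and $y(0)=0$. Indeed, the jumps of a step function
are replaced by short monotone ramps, and a general $y$ is a locally uniform limit of step functions.
\end{proof}

We may assume that $b_n=b(n)$ and $d_n=d(n)$ for increasing regularly varying functions $b$ and $d$. Put
$\gamma=(1-H)/2$. Since $H\ge1/\alpha\ge1/2$, Potter's bounds \citep[Theorem~1.5.6]{bingham87} give, for all
large $x\le x'$,
\begin{equation}\label{e:potter}
\frac12\Bigl(\frac{x'}x\Bigr)^{\gamma}\le\frac{d(x')}{d(x)}\le2\Bigl(\frac{x'}x\Bigr)^{1-\gamma},\qquad
\frac12\Bigl(\frac{x'}x\Bigr)^{1/3}\le\frac{b(x')}{b(x)}\le\frac{2x'}x .
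\end{equation}
Choose a nondecreasing sequence of positive integers $Q_m\to\infty$, $m\ge4$, such that
\begin{equation}\label{e:Q}
Q_{2m}\le Q_m+1,\qquad R_m:=2^{Q_m}\le[\sqrt m\,],\qquad
\lim_{n\to\infty}\max_{m\in\Lambda_n}\Bigl|\frac{d(2^m)}{d_n}\Bigl(\frac n{2^m}\Bigr)^H-1\Bigr|=0,
\end{equation}
where, for the rest of this section,
\[
l=[\log_2n]\quad\text{and}\quad\Lambda_n=\{m\colon|m-l|\le2Q_l/\gamma\}.
\]
This is possible by the uniform convergence theorem for regularly varying functions, if $Q_m$ grows slowly
enough. For large $n$ we have $\max\Lambda_n\le2\min\Lambda_n$, so $|Q_m-Q_l|\le1$ on $\Lambda_n$.

Given positive integers $q_m$, define
\begin{equation}\label{e:W}
W_n(t)=\sum_{m\in\Lambda_n}\sum_{p=1}^{\nu_m}\frac{d(2^m)}{d_n}
\bigl(g_{R_m,y_{m,p}}(U_{m,p}+2^{-m}nt)-g_{R_m,y_{m,p}}(U_{m,p})\bigr).
\end{equation}
Here $\nu_m$ is Poisson with mean $q_m/Q_m$, $y_{m,p}$ is a copy of $Y^{1/q_m}$, $U_{m,p}$ is uniform on
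$[0,R_m)$, and all of these are independent.

\begin{lemma}\label{l:W}
The integers $1\le q_m\le Q_m$ can be chosen so that $W_n\Mto Y$.
\end{lemma}
\begin{proof}
Call $m$ active if $m<l<m+Q_m$. There are $Q_l+O(1)$ active indices, all in $\Lambda_n$. Put
$\Theta_n=\sum_{m\text{ active}}\nu_m/q_m$, and let $Y^{\Theta_n}$ have the corresponding mixture of the laws of
the $Y^\theta$. Let $\pi_n$ be the Prohorov distance between the laws of $W_n$ and $Y^{\Theta_n}$, for a fixed
metric inducing the $M_1$ topology.

First fix $q$ and suppose that $q_m\in\{q,q+1\}$ for $m\in\Lambda_n$, the assignment being allowed to depend on
$n$. We claim that $\pi_n\to0$. The number of summands in~\eqref{e:W} is Poisson with bounded mean. Call a summand
exceptional if $|m-l|\le\sqrt{Q_l}$ or $|m+Q_m-l|\le\sqrt{Q_l}$. The expected number of exceptional summands is
$O(Q_l^{-1/2})$. By~\eqref{e:Q}, every other summand is, up to a factor tending to one, a process from
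Lemma~\ref{l:pattern} with $\lambda=2^{-m}n$ and $R=R_m$. It falls under (a) if $m$ is active and under (b)
otherwise.

Condition on the $\nu_m$, and take any sequence of configurations with a bounded number of summands, none of them
exceptional. Along a subsequence, the number of summands, their values $q_m$, and the cases to which they belong
are constant. Then $\Theta_n$ has a constant value $\theta$, and the conditional law of $W_n$ converges to that of
$Y^\theta$, by Lemma~\ref{l:pattern} and (A). This proves the claim.

Since the assignments were arbitrary, there is an increasing sequence $n_q$ such that $\pi_n\le1/q$ for all
$n\ge n_q$ and all assignments with values in $\{q,q+1\}$. Now let $q_m$ increase to infinity so slowly that
$q_m\le Q_m$, $q_{2m}\le q_m+1$, and $n_{q_m}\le2^m$ for large $m$. Taking $q=q_{\min\Lambda_n}$, we see that
$\pi_n\to0$. Moreover,
\[
\E\Theta_n=\sum_{m\text{ active}}\frac1{Q_m}\to1,\qquad
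\operatorname{Var}\Theta_n=\sum_{m\text{ active}}\frac1{q_mQ_m}\to0 .
\]
Hence $Y^{\Theta_n}\Mto Y$ by Lemma~\ref{l:root}.
\end{proof}

We now define the filter. Put
\[
N_i=2^{i^2},\qquad w_i=i^2d(N_i)/N_i,\qquad L_i=(i!)^3,
\]
and let $P_i$ be the least power of $2$ with $b(P_i)\ge N_{i+2}$. Regular variation and~\eqref{e:potter} give,
for large $i$,
\begin{equation}\label{e:size}
w_i=N_i^{H-1+o(1)},\qquad P_i=N_i^{\alpha+o(1)},\qquad w_{i+1}\le8\cdot4^{-\gamma i}w_i,\qquad
b(P_i)\le4N_{i+2}.
\end{equation}
Thus we can fix $i_0\ge8$ so large that~\eqref{e:potter} holds for $x\ge N_{i_0}$ and that, for $i\ge i_0$, we
have $P_{i+1}>P_i\ge iN_{i+1}$ and
\begin{equation}\label{e:L}
1+\sum_{i_0\le j<i}L_j\le\frac{3L_i}{i^3},\qquad\sum_{j>i}L_jw_j\le\frac{2L_iw_i}{i^2},\qquad
\sum_{j\ge i_0}L_jw_j<\frac12 .
\end{equation}
The sets $K_i=\{P_i,3P_i,\dots,(2L_i-1)P_i\}$, $i\ge i_0$, are disjoint, because the $P_i$ are distinct powers
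of $2$. Let
\[
a_k=w_i\quad\text{for }k\in K_i,\qquad a_0=1-\sum_{i\ge i_0}L_iw_i,\qquad a_k=0\quad\text{otherwise}.
\]
Since $L_i=N_i^{o(1)}$, the set $K_i$ contributes $N_i^{r(H-1)+o(1)}$ and $N_i^{H-1+\alpha\kappa+o(1)}$ to the two
series in~\eqref{e:coef}. So~\eqref{e:coef} holds.

We turn to the innovations. An integer $m\ge i_0^2$ is called a level. Whenever $m$ and $i$ appear together,
$i=[\sqrt m\,]$. Thus $N_i\le2^m<N_{i+1}$, $R_m\le i$, and there are $2i+1$ levels for each $i$. With $q_m$ as in
Lemma~\ref{l:W}, take Poisson processes on $\mathbb{R}\times\D$, one for each level, independent of each other and
of $\{\varepsilon_j\}$, with intensities
\[
\mu_m\,du\otimes\operatorname{Law}(Y^{1/q_m}),\quad\text{where}\quad\mu_m=\frac{q_m}{Q_mL_iP_i}\le\frac1{L_iP_i}.
\]
A point $(u,y)$ of level $m$ generates the \emph{pulse}
\[
x\mapsto w_i^{-1}d(2^m)\,g_{R_m,y}\bigl(2^{-m}(x-u)\bigr)\,I(u\le x\le u+P_i).
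\]
We say that the pulse meets a set if $[u,u+P_i]$ does. Its period $2^mR_m$ is a power of $2$ not exceeding $P_i$,
so it divides $P_i$, and the pulse is continuous. By~\eqref{e:potter},
$4R_mw_i^{-1}d(2^m)2^{-m}\le8/i\le1$. Hence, by~\eqref{e:g}, the pulse is $1$-Lipschitz, and its absolute value is
at most $2^m\le4^{-i}b(P_i)$. The number of pulses of level $m$ that meet a given interval of length at most $P_i$
is Poisson with mean at most $2/L_i$, and $\sum_i(2i+1)/L_i<\infty$ by~\eqref{e:L}.

Let $G_m$ be the sum of the pulses of level $m$. It is a stationary integrable process. Define
\[
\eta_j=\sum_m\bigl(G_m(j)-G_m(j-1)\bigr).
\]
The sum of the absolute values of these terms is at most the number of pulses meeting $[j-1,j]$, which is a
Poisson variable. So $\{\eta_j\}$ is strictly stationary, with mean zero and all exponential moments finite.
Deleting the pulses that meet both $0$ and $n$ makes $\{\eta_j\colon j\le0\}$ and $\{\eta_j\colon j>n\}$
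independent. The deletion changes their joint law, and each of the two marginal laws, by at most the expected
number of such pulses in total variation. Hence the $\beta$-mixing coefficients satisfy
\begin{equation}\label{e:beta}
\beta(n+1)\le3\sum_{i\colon P_i\ge n}\frac{2i+1}{L_i}\to0 .
\end{equation}

Fix $T\ge1$. Call the level $m$ \emph{short} if $P_i\le nT$ and \emph{long} otherwise. The least long level tends
to infinity with $n$. Put
\[
\Omega_m=\sup_{0\le x\le nT}|G_m(x)-G_m(0)|,\qquad e_m=R_m2^{-\gamma|m-l|},
\]
and let $\chi_m$ be the number of pulses of level $m$ that meet $[0,nT]$. Below, $n$ is large and the constants $C$
do not depend on $m$ or $n$.

\begin{lemma}\label{l:est}
We have $\sum_{m\text{ short}}\E\Omega_m=o(b_n)$. If $m$ is long, then
$\Omega_m\le Cd_ne_m\chi_m/w_i$ and $\E\chi_m\le2/L_i$.
\end{lemma}
\begin{proof}
Let $m$ be short. Cover $[0,nT]$ by at most $2nT/P_i$ intervals of length $P_i$. The numbers of pulses of level $m$
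meeting these intervals have uniformly bounded fourth moments, so their maximum has mean at most
$C(nT/P_i)^{1/4}$. By~\eqref{e:potter},
\[
\E\Omega_m\le C4^{-i}b(P_i)\Bigl(\frac{nT}{P_i}\Bigr)^{1/4}\le Cb_n4^{-i}\Bigl(\frac{P_i}{nT}\Bigr)^{1/12},
\]
and the first claim follows by dominated convergence.

Let $m$ be long. The bound on $\E\chi_m$ was noted above. By~\eqref{e:g}, the oscillation of one pulse on $[0,nT]$
is at most $8R_mw_i^{-1}d(2^m)\min\{1,2^{-m}nT\}$. By~\eqref{e:potter}, this is at most $Cd_ne_m/w_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The probability that $\chi_m>0$ for some long $m$ tends to zero. Lemma~\ref{l:est} thus gives
$\max_{k\le nT}|\sum_{j=1}^k\eta_j|=o_P(b_n)$, and so $\xi_j=\varepsilon_j+\eta_j$ satisfies~\eqref{e:in} in the
$J_1$ topology.

For the i.i.d.\ part we have $b_n^{-1}\sum_{j=1}^{[nt]}\sum_ka_k\varepsilon_{j-k}\Mto X(t)$, since the $a_k$ are
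nonnegative with sum one. See \citet[Corollary~1 and Remark~1]{tyran10} or \cite{louhichirio11} for $\alpha<2$,
and \citet[Theorem~5]{peligradutev06} for $\alpha=2$. By (A), it remains to show that
\begin{equation}\label{e:goal}
\frac1{d_n}\sum_{j=1}^{[nt]}\sum_ka_k\eta_{j-k}
=\frac1{d_n}\sum_m\sum_ka_k\bigl(G_m([nt]-k)-G_m(-k)\bigr)\Mto Y(t).
\end{equation}
The double series converges absolutely in $L^1$. By stationarity, the $\|\cdot\|_T$ norm of its term $(m,k)$ has
mean at most $a_k\E\Omega_m/d_n$. For long $m$ this is at most $Ca_ke_m/(L_iw_i)$. We divide the terms into five
classes and show that the first four are negligible, uniformly on $[0,T]$.

(i) \emph{$m$ is short.} These terms are negligible by Lemma~\ref{l:est}, since $b_n=O(d_n)$.

(ii) \emph{$m$ is long, and $k=0$ or $k\in K_j$ with $j<i$.} Such a term vanishes on $[0,T]$ with probability at
least $1-2/L_i$. By~\eqref{e:L}, they all vanish outside an event of probability at most
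$\sum_{i\colon P_i>nT}6(2i+1)i^{-3}$, which tends to zero.

(iii) \emph{$m$ is long and $k\in K_j$ with $j>i$.} By~\eqref{e:L} and $R_m\le i$, the mean norms add up to at most
\[
C\sum_{m\text{ long}}i^{-2}e_m\le C\sum_{m\text{ long}}i^{-1}2^{-\gamma|m-l|}\to0 .
\]

(iv) \emph{$m$ is long, $m\notin\Lambda_n$ and $k\in K_i$.} Since $R_m$ is nondecreasing and $R_{2m}\le2R_m$, we
have $R_m\le2R_l(1+|m-l|)$. The mean norms add up to at most
\[
C\sum_{m\notin\Lambda_n}e_m\le C2^{Q_l}\sum_{j>2Q_l/\gamma}(1+j)2^{-\gamma j}\le CQ_l2^{-Q_l}\to0 .
\]

(v) \emph{$m\in\Lambda_n$ and $k\in K_i$.} By~\eqref{e:size}, $P_i=n^{\alpha+o(1)}$ uniformly in $m\in\Lambda_n$,
so these levels are long. The probability that, for some pair $(m,k)$ in this class, a pulse of level $m$ has an
endpoint in $[-k,-k+nT]$ is at most
\[
\sum_{m\in\Lambda_n}2nT\mu_mL_i\le\sum_{m\in\Lambda_n}\frac{2nT}{P_i}\to0 .
\]
Outside this event, the pulses contributing to the term $(m,k)$ are those with $u\in(-k-P_i,-k]$, and each of them
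covers all of $[-k,-k+nT]$. For $k\in K_i$ the intervals $(-k-P_i,-k]$ are disjoint, with total length $L_iP_i$.
The number $\nu_m$ of pulses of level $m$ starting in them is therefore Poisson with mean $q_m/Q_m$. Given $\nu_m$,
their phases $2^{-m}(-k-u)\bmod R_m$ are independent, and they are uniform on $[0,R_m)$ because $2^mR_m$ divides
$P_i$. The marks $y$ are independent copies of $Y^{1/q_m}$, independent of the phases. Finally, the coefficient
$a_k=w_i$ cancels the factor $w_i^{-1}$ in the pulse.

Thus, with probability tending to one, the terms of class (v) add up on $[0,T]$ to $W_n([nt]/n)$, where $W_n$ is
as in~\eqref{e:W}. The Lipschitz bound and $w_i\le1$ give
$\sup_t|W_n([nt]/n)-W_n(t)|\le d_n^{-1}\sum_{m\in\Lambda_n}\nu_m$, whose mean tends to zero. Since $T$ was
arbitrary, \eqref{e:goal} follows from Lemma~\ref{l:W}.
\end{proof}

\section{Proof of Theorem \ref{t:conv}}\label{s:conv}

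Fix an integer $T\ge1$ and times $t_1,\dots,t_p\in[0,T]$. We identify each process with the vector of its values
at these times, and write $\varphi_\zeta$ for the characteristic function of a vector $\zeta$. Put
\[
\Delta_k(t)=\frac1{d_n}\sum_{j=1}^{[nt]}\xi_{j-k},\qquad V_n=\sum_ka_k\Delta_k,\qquad
\tau(x)=\sum_{|k|>x}|a_k|,
\]
so that $V_n$ converges in distribution to $V$. By~\eqref{e:in} and stationarity,
\begin{equation}\label{e:osc}
\max_{k\in I}|\Delta_k|=O_P\bigl(b(x)/d_n\bigr)
\end{equation}
uniformly over $x\ge n$ and intervals $I\subset\mathbb{Z}$ of length at most $x$. We use the blocking argument
familiar from \cite{ibragimov71}. By strong mixing, the characteristic function of a sum of a fixed number of
vectors factorizes up to a uniform error $o(1)$, if the vectors depend on successive blocks of innovations
separated by gaps of length at least $n$.

\begin{lemma}\label{l:split}
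There is a sequence $h_n\to\infty$ such that $Y_n=\sum_{|k|>h_nn}a_k\Delta_k$ converges in distribution to a vector
$Y$ with $\varphi_V=\varphi_{cAX}\varphi_Y$.
\end{lemma}
\begin{proof}
For fixed $k$ we have $\E|\Delta_k-\Delta_0|\to0$. For fixed $h$, \eqref{e:osc} bounds
$\sum_{k_0<|k|\le hn}|a_k\Delta_k|$ by $\tau(k_0)$ times a tight sequence that does not depend on $k_0$. Letting
$n\to\infty$ and then $k_0\to\infty$, we get $\sum_{|k|\le hn}a_k\Delta_k-A\Delta_0\to0$ in probability. This
remains true if $h=h_n\to\infty$ slowly enough, and then $V_n=A\Delta_0+Y_n+o_P(1)$.

The part of $Y_n$ with $k>0$, the vector $\Delta_0$, and the part of $Y_n$ with $k<0$ depend on three successive
blocks, separated by more than $n$ for large $n$. Hence
$\varphi_{V_n}=\varphi_{A\Delta_0}\varphi_{Y_n}+o(1)$. Now $\varphi_{A\Delta_0}$ converges to $\varphi_{cAX}$,
which has no zeros, and L\'evy's continuity theorem applies.
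\end{proof}

\begin{lemma}\label{l:id}
The vector $Y$ is infinitely divisible.
\end{lemma}
\begin{proof}
For a finite or infinite interval $I\subset\mathbb{Z}$, let $Y_n(I)$ be the part of the sum $Y_n$ with $k\in I$.
If $I$ has at most $2nT$ elements, then $|Y_n(I)|\le\tau(n)O_P(1)=o_P(1)$ uniformly in $I$, by~\eqref{e:osc}.
Fix $q$, and partition an arbitrary interval $I$ into intervals $I_1,\dots,I_q$. Deleting $2nT$ indices at each
cut creates gaps of length at least $n$. Therefore
\begin{equation}\label{e:fact}
\varphi_{Y_n(I)}(z)=\prod_{j=1}^q\varphi_{Y_n(I_j)}(z)+o(1),
\end{equation}
uniformly in $I$, in the partition, and in bounded $z$.

Let $B$ be a ball centred at the origin on which $|\varphi_Y|\ge1/2$. By~\eqref{e:fact} for partitions of
$\mathbb{Z}$ into three intervals, $|\varphi_{Y_n(I)}|\ge1/3$ on $B$ for all $I$, once $n$ is large. So
\[
\psi_n(I)=-\int_B\log|\varphi_{Y_n(I)}(z)|\,dz
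\]
is additive over adjacent intervals, up to a uniform error $o(1)$. Also $\sup_k\psi_n(\{k\})\to0$ and
$\psi_n(\mathbb{Z})\to\psi:=-\int_B\log|\varphi_Y|$. If $\psi=0$, then $Y$ is constant, so assume that $\psi>0$.
As $x$ runs through $\mathbb{Z}$, the quantity $\psi_n((-\infty,x])$ passes from $0$ to $\psi_n(\mathbb{Z})$ in
steps that are uniformly $o(1)$. Cutting $\mathbb{Z}$ where it first exceeds $j\psi/q$, $1\le j<q$, we obtain
intervals $I_{n,1},\dots,I_{n,q}$ with $\psi_n(I_{n,j})\to\psi/q$.

By~\eqref{e:fact}, $\liminf_n|\varphi_{Y_n(I_{n,j})}|\ge|\varphi_Y|$. Hence the symmetrizations of the vectors
$Y_n(I_{n,j})$ are tight, and so are the vectors themselves after centring at their coordinatewise medians.
Passing to a subsequence and using~\eqref{e:fact} again, we see that $Y$ has the law of a constant plus a sum of
independent vectors $\zeta_{q,1},\dots,\zeta_{q,q}$ with
\[
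\int_B\bigl(1-|\varphi_{\zeta_{q,j}}|^2\bigr)\le-2\int_B\log|\varphi_{\zeta_{q,j}}|=\frac{2\psi}q .
\]
As $q\to\infty$, the symmetrized $\zeta_{q,j}$ thus tend to zero in probability, uniformly in $j$. Centred at
their medians, the $\zeta_{q,j}$ form a null array. By Khintchine's theorem \citep[Theorem~9.3]{sato99}, every
limit of shifted row sums of a null array is infinitely divisible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
As the times vary, the quotients $\varphi_V/\varphi_{cAX}$ are consistent. By Lemmas~\ref{l:split}
and~\ref{l:id}, they define an infinitely divisible process $Y$. The process $V$ has stationary increments because
$\{Z_j\}$ is stationary. It is $H$-self-similar because
$V_n(\lambda t)=(d_{[\lambda n]}/d_n)V_{[\lambda n]}(t)+o_P(1)$. The process $cAX$ has both properties too, since
$c=0$ unless $H=1/\alpha$. Both properties are identities between characteristic functions, so they pass to $Y$.
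In particular $Y$ is continuous in probability, and by Lemma~\ref{l:factor} it has a version in $\YH$.

For the last statement we may assume that $(1-H)/\alpha<\kappa<1-H$. We have $\tau(x)=O(x^{-\kappa})$. Choose
$v$ with $1<(1-H)/\kappa<v<\alpha$. Since $1-\kappa v<H$,
\[
\E\sum_{|k|>n^{v}}|a_k\Delta_k|=O(n^{1-\kappa v}/d_n)\to0 .
\]
The linear function $x\mapsto x/\alpha-\kappa x$ is smaller than $H$ at $x=1$ and at $x=v$. So there is a finite
partition $1=v_0<v_1<\dots<v_r=v$ with $v_{j+1}/\alpha-\kappa v_j<H$ for all $j<r$. By~\eqref{e:osc},
\[
\sum_{n^{v_j}<|k|\le n^{v_{j+1}}}|a_k\Delta_k|=O_P\bigl(n^{-\kappa v_j}b(n^{v_{j+1}})/d_n\bigr)=o_P(1).
\]
Hence $Y_n\to0$ in probability, and $Y=0$.
\end{proof}

\section{Final remarks}\label{s:final}

Apart from the verification of~\eqref{e:coef}, the numbers $L_i$ entered Section~\ref{s:main} only
through~\eqref{e:L}. Taking them larger makes the pulses rarer. This improves the innovations at the expense of
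the filter.

\begin{theorem}\label{t:var}
There are coefficients $a_k\ge0$ with all the properties stated in Theorem~\ref{t:main} other
than~\eqref{e:coef}, for which the innovations can be chosen to satisfy in addition
\[
\beta(n)=O(n^{-\kappa})\quad\text{for all }\kappa<\frac{1-H}\alpha,\qquad
\sup_n\E\Bigl(\max_{1\le k\le n}\Bigl|\frac1{d_n}\sum_{j=1}^k\xi_j\Bigr|^s\Bigr)<\infty
\quad\text{for all }s\in(0,1).
\]
\end{theorem}
\begin{proof}
Take $L_i=\lceil w_i^{-1}(i!)^{-3}\rceil$. By~\eqref{e:size}, for large $i$ we have
$(i!)^{-3}\le L_iw_i\le2(i!)^{-3}$ and $L_{i+1}\ge(i+1)^3L_i$. So~\eqref{e:L} holds if $i_0$ is large, and the
construction applies. Since $L_i=P_i^{(1-H)/\alpha+o(1)}$, the mixing rate follows from~\eqref{e:beta}.

Truncation at $b_n$ and Doob's inequality give $\E\max_{k\le n}|\sum_{j=1}^k\varepsilon_j|=O(b_n)$. By
Lemma~\ref{l:est} with $T=1$, the short levels contribute $o(b_n)$ in $L^1$. For the long levels, the same lemma
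and the inequalities $e_m\le i$ and $\chi_m^s\le\chi_m$ yield
\[
\E\Bigl(\frac1{d_n}\sum_{m\text{ long}}\Omega_m\Bigr)^s\le C\sum_i\frac{(2i+1)\,i}{L_iw_i^s}
\le C\sum_ii^2(i!)^3w_i^{1-s}<\infty .\qedhere
\]
\end{proof}

With $d_n=b_n$ and $Y\ne0$, Theorem~\ref{t:var} gives polynomially $\beta$-mixing innovations that
satisfy~\eqref{e:in}, and~\eqref{e:max} for every $s\in(0,1)$, although the limit in~\eqref{e:out} is not $AX$. In
view of Remark~\ref{r:marg}, the restriction $s\ge1$ in Theorem~1 of \cite{tyran10} is sharp for every
$\alpha\in(1,2]$.

We have not treated $\alpha=1$ or $H=1$, and we do not know whether the last statement of Theorem~\ref{t:conv}
holds at the endpoint $\kappa=(1-H)/\alpha$.

\end{document}
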